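# DECREASE OF ℓ-STABILITY IN VECTOR OPTIMIZATION: AN EXACT CRITERION FOR ROTATION INVARIANT CONVEX GRADIENT BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bednařík and Pastor characterized the isolated minimizers of second order of an ℓ-stable function $f:\mathbb R^m\to\mathbb R^n$ by Dini derivatives along rays. We replace ℓ-stability by a bound on the integral means of $G(a,b)$, where $a$ is the scaled radial derivative and $b$ the scaled length of the tangential gradient of the first-order remainder. Here $G\ge0$ is convex, lower semicontinuous, even in $b$, finite near the origin and zero at it. For $m\ge2$ we find exactly those $G$ for which the characterization remains true, among continuous functions that are differentiable at the point and have bounded second-order quotients along critical rays. For instance, a one-sided $L^q$ bound on $a$ together with an $L^p$ bound on $b$, $p<\infty$, suffices if and only if $1/q+(m-1)/p<1$. The function need not be Lipschitz. Whenever our criterion fails, some $C^1$ function with the given bound passes the test at a point which is not even weakly efficient.

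## 1. Introduction, notations and preliminaries

Second-order conditions of Dini type examine the objective function on one ray at a time. Some regularity is therefore needed to draw a conclusion on a whole neighbourhood. In vector optimization, Ginchev, Guerraggio and Rocca [9] assumed the $C^{1,1}$ property, Khanh and Tuan [12] calmness of the derivative, and Bednařík and Pastor [1] ℓ-stability. We determine how far the last assumption can be lowered within the class of rotation invariant convex bounds on the gradient.

We write $S_X$ and $B_X$ for the unit sphere and the open unit ball of a Euclidean space $X$, and $|E|$ for the Lebesgue measure of a set $E$. Throughout, $m\ge2$, $d:=m-1$, and $C\ne\mathbb R^n$ is a closed convex cone in $\mathbb R^n$. Pointedness or nonempty interior of $C$ is assumed only where stated. Let $C'$ be the positive polar cone, and put
$$\Gamma:=C'\cap S_{\mathbb R^n},\qquad \pi(y):=\max_{\xi\in\Gamma}\langle\xi,y\rangle .$$
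Then $\pi(y)<0$ if and only if $y\in-\operatorname{int}C$. Further, $\max\{\pi(y),0\}=\operatorname{dist}(y,-C)$, and $\pi(y+c)\ge\pi(y)$ for $c\in C$. A maximum over the empty set is $-\infty$.

**Definition 1.1.** Let $f:\mathbb R^m\to\mathbb R^n$ and $x\in\mathbb R^m$.

(a) If $\operatorname{int}C\neq\emptyset$, we call $x$ a *w-minimizer* when $f(x')-f(x)\notin-\operatorname{int}C$ for all $x'$ near $x$.

(b) We call $x$ an *isolated minimizer of second order* when, for some $\alpha>0$, we have $\pi(f(x')-f(x))\ge\alpha\|x'-x\|^2$ for all $x'$ near $x$.

We always suppose that $f$ is continuous near $x$ and that
$$f(x+h)=f(x)+f'(x;h)+r(h),\qquad r(h)=o(\|h\|),\tag{1.1}$$
where $f'(x;\cdot)$ is continuous and positively homogeneous. Fréchet differentiability is the case of a linear $f'(x;\cdot)$. A direction $u\in S_{\mathbb R^m}$ is *critical* if $f'(x;u)\in-C$. The set of multipliers is
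$$\Lambda(x):=\{\xi\in\Gamma:\langle\xi,f'(x;h)\rangle\ge0\ \text{ for all }h\in\mathbb R^m\}.$$
In the differentiable case it equals $\{\xi\in\Gamma:\xi f'(x)=0\}$. We put $Q_t(u):=2r(tu)/t^2$ and denote by $f''_D(x;u)$ the set of cluster points of $Q_t(u)$ as $t\downarrow0$. The test we study is
$$\max_{\xi\in\Lambda(x)}\langle\xi,y\rangle>0\quad\text{for every critical }u\text{ and every }y\in f''_D(x;u).\tag{1.2}$$

Put $f^\ell(x;u)(\xi):=\liminf_{t\downarrow0}\langle\xi,f(x+tu)-f(x)\rangle/t$. Following [1], $f$ is *ℓ-stable* at $x$ if, for some $K>0$,
$$|f^\ell(x';u)(\xi)-f^\ell(x;u)(\xi)|\le K\|x'-x\|$$
for all $x'$ near $x$, all $u\in S_{\mathbb R^m}$ and all $\xi\in\Gamma$. In our notation the main result of [1] reads as follows.

**Theorem 1.1** ([1], Props. 2.1, 2.2 and Thms. 3.3, 3.4). *Let $C$ be pointed with $\operatorname{int}C\ne\emptyset$, and let $f$ be ℓ-stable at $x$. Then $f$ is Lipschitz near $x$ and Fréchet differentiable at $x$. The point $x$ is an isolated minimizer of second order if and only if $\Lambda(x)\ne\emptyset$ and (1.2) holds.*

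Later papers treated constraints [2, 8, 10] and infinite-dimensional spaces [7]; see also the survey [6]. Their sufficient conditions rest on ℓ-stability or on calmness of the derivative. Ivanov [11] characterized isolated minimizers of arbitrary functions, but through derivatives of Hadamard type, in which the direction varies together with $t$. He also gave a $C^1$ function for which testing along rays fails ([11], Ex. 2).

We keep the test (1.2) and weaken the hypothesis. For a function $\varphi$ of $h\ne0$ let
$$\partial_R\varphi(h):=\langle\nabla\varphi(h),h/\|h\|\rangle,\qquad \nabla_T\varphi(h):=\nabla\varphi(h)-\partial_R\varphi(h)\,h/\|h\|$$
be its radial derivative and its tangential gradient. Put $r_\xi:=\langle\xi,r\rangle$. While ℓ-stability bounds $\partial_Rr_\xi/\|h\|$ and $\|\nabla_Tr_\xi\|/\|h\|$ uniformly, we bound only the means of a convex function $G$ of these two quantities. Our main result, Theorem 3.4, gives a necessary and sufficient condition on $G$ for the characterization in Theorem 1.1 to persist.

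To illustrate it, let $f$ be differentiable at $x$, of class $W^{1,1}_{\rm loc}$ in a punctured neighbourhood, and let $Q_t(u)$ be bounded as $t\downarrow0$ for each critical $u$. Then any one of the following assumptions, imposed with a majorant or constants common to all $\xi\in\Gamma$, can replace ℓ-stability. The means are taken over small balls centred at $h=0$.

1. The $L^p$ means of $\|\nabla r_\xi\|/\|h\|$ are bounded for some $p>m$.
2. The $L^p$ means of $\|\nabla_Tr_\xi\|/\|h\|$ are bounded, and so are the $L^q$ means of the positive part alone, or of the negative part alone, of $\partial_Rr_\xi/\|h\|$, where $1/q+(m-1)/p<1$.
3. $\|\nabla_Tr_\xi(h)\|\le K\|h\|+M\,\partial_Rr_\xi(h)$ almost everywhere, for some $K>0$ and $M\in\mathbb R$.

The ranges of exponents are exact for finite $p$.

Measuring smoothness at a point by integral means goes back to Calderón and Zygmund [3]. The first case above also follows from Morrey's inequality. The exponent in the second is familiar from anisotropic Sobolev embeddings [15, 5], which require two-sided bounds. Our hypotheses do not in general make the rescaled remainders equicontinuous (Ex. 3.1), so we average along a family of curves instead, a classical device in Sobolev theory (cf. [14]). We build the family from the multipliers of a convex program. Once Proposition 2.3 is available, the passage to optimality conditions follows the scheme of [9, 1].

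## 2. $G$-stability for vector functions

Let $\mathcal G$ be the class of convex lower semicontinuous functions $G:\mathbb R^2\to[0,+\infty]$ which are finite near the origin and satisfy $G(0,0)=0$ and $G(a,-b)=G(a,b)$. For such a function, $G(a,\cdot)$ is nondecreasing on $[0,\infty)$, and $G(\lambda a,\lambda b)\le G(a,b)$ for $0\le\lambda\le1$. Moreover, $(a,z)\mapsto G(a,\|z\|)$ is convex on $\mathbb R\times\mathbb R^d$.

**Definition 2.1.** Let $G\in\mathcal G$ and $\Xi\subset S_{\mathbb R^n}$. We say that $f$ is *$G$-stable at $x$ with respect to $\Xi$* if there are a constant $K>0$, a punctured ball $U$ centred at $0$, and a measurable function $\gamma\ge0$ on $U$ with
$$\limsup_{t\downarrow0}\ t^{-m}\int_{\|h\|<t}\gamma(h)\,dh<\infty,$$
such that for each $\xi\in\Xi$ we have $r_\xi\in W^{1,1}_{\rm loc}(U)$ and
$$G\left(\frac{\partial_Rr_\xi(h)}{K\|h\|},\frac{\|\nabla_Tr_\xi(h)\|}{K\|h\|}\right)\le\gamma(h)\quad\text{for a.e. }h\in U.\tag{2.1}$$
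If $\Xi=\Gamma$, we simply say that $f$ is *$G$-stable at $x$*.

**Proposition 2.1.** *Under the assumptions of Theorem 1.1, $f$ is $G$-stable at $x$ for every $G\in\mathcal G$, and $r(h)=O(\|h\|^2)$.*

*Proof.* The remainder $r$ is Lipschitz near $0$. Wherever it is differentiable, ℓ-stability gives $\|\nabla r_\xi(h)\|\le K\|h\|$ for $\xi\in\Gamma$. Hence $|r_\xi(h)|\le K\|h\|^2$, which proves the second claim because $\Gamma$ spans $\mathbb R^n$. Since $G$ is bounded near the origin, (2.1) holds with a constant $\gamma$ after enlarging $K$. □

We now define the number that decides whether $G$-stability is enough. It depends only on $m$ and on the values of $G$ on the two axes. For $a,b\ge0$ and $j\in\mathbb N$ put
$$\Phi(a):=\max\{G(a,0),G(-a,0)\},\qquad\Psi(b):=G(0,b),$$
$$v_j:=2^{-jd},\qquad\beta_j:=\sup\{a\ge0:v_j\Phi(a)\le a\}\in[0,+\infty].$$
The sequence $\beta_j$ is nondecreasing and eventually positive. The two sets $\{a\ge0:v_jG(\pm a,0)\le a\}$ are closed intervals containing $0$, and $\beta_j$ is the supremum of the smaller one. Consequently $v_j\Phi(a)\le a$ for every finite $a\in[0,\beta_j]$. If $\beta_j<\infty$, the sign $\sigma_j\in\{-1,1\}$ belonging to the smaller interval satisfies
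$$\sigma_ja\le\beta_j+v_jG(a,b)\qquad\text{for all }(a,b)\in\mathbb R^2.\tag{2.2}$$

**Definition 2.2.** A sequence $(g_j)_{j\ge J}$ of nonnegative numbers with finitely many nonzero terms is *$J$-admissible* if all $\Psi(g_j)$ are finite and
$$\sum_{i=J}^jv_i\Psi(g_i)\le\beta_j\qquad\text{for all }j\ge J.\tag{2.3}$$
Let $\kappa_J$ be the supremum of $\sum_{j\ge J}2^{-j}g_j$ over these sequences. Clearly $\kappa_J$ is nonincreasing in $J$, and we put
$$\kappa(G):=\lim_{J\to\infty}\kappa_J\in[0,+\infty].$$

Our criterion will be $\kappa(G)=0$. Sequences with a single nonzero term show that
$$\text{if $\Psi$ is finite-valued and some $\beta_j=\infty$, then $\kappa(G)=\infty$.}\tag{2.4}$$
We next evaluate the criterion in the main cases. By $a^\infty$ we mean $0$ for $0\le a\le1$ and $+\infty$ for $a>1$.

**Proposition 2.2.** *Let $G\in\mathcal G$.*

(i) *If $\Psi$ takes the value $+\infty$, then $\kappa(G)=0$. If $\Psi\equiv0$, then $\kappa(G)=\infty$.*

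(ii) *If $\Phi(a)=a^q$ and $\Psi(b)=b^p$, where $1\le q\le\infty$ and $1\le p<\infty$, then $\kappa(G)=0$ if and only if $1/q+d/p<1$.*

(iii) *If $\Phi=\Psi\not\equiv0$, then $\kappa(G)=0$ if and only if $\int^\infty(b/\Psi(b))^{1/d}\,db<\infty$.*

(iv) *If $m=2$ and $\Phi$ takes the value $+\infty$, then $\kappa(G)=0$ if and only if $\Psi(b)/b\to\infty$ as $b\to\infty$.*

The integral in (iii) is the one which governs continuity of Orlicz–Sobolev functions [4]. The third assumption listed in Section 1 falls under (i), with $G$ equal to $0$ on $\{|b|\le1+Ma\}$ and to $+\infty$ elsewhere.

*Proof.* (i) If $\Psi(b_0)=\infty$, admissible sequences are bounded by $b_0$, so $\kappa_J\le2^{1-J}b_0$. The second claim is obvious.

(ii) For $q=1$ use (2.4). For $q>1$ we have $\beta_j/v_j=2^{jdq'}$, where $1/q+1/q'=1$. Every admissible sequence satisfies $g_j\le2^{jdq'/p}$, and a sequence with a single term of this size is admissible. Thus $\kappa(G)=0$ exactly when $dq'<p$.

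(iii) If $\Psi$ takes the value $+\infty$, both conditions hold. If $\Psi$ is finite and some $\beta_j=\infty$, both fail. In the remaining case the $\beta_j$ are finite and tend to infinity. On $(\beta_{j-1},\beta_j]$ the integrand lies between $2^{-j}$ and $2^{1-j}$. Hence the integral, the series $\sum2^{-j}(\beta_j-\beta_{j-1})$ and the series $\sum2^{-j}\beta_j$ converge or diverge together.

Admissible sequences satisfy $g_j\le\beta_j$, since otherwise $v_j\Psi(g_j)>g_j>\beta_j$. So convergence implies $\kappa(G)=0$. Conversely, the numbers $g_j=\beta_j-\beta_{j-1}$, $J\le j\le N$, satisfy $v_j\Psi(g_j)\le g_j$ and therefore form an admissible sequence. So divergence implies $\kappa(G)=\infty$.

(iv) Here $v_j=2^{-j}$ and $\bar\beta:=\sup\beta_j<\infty$. If $\Psi(b)/b\to\infty$, then for large $b_0$
$$\kappa_J\le2^{1-J}b_0+\bar\beta\sup_{b>b_0}b/\Psi(b),$$
whence $\kappa(G)=0$. Otherwise $\Psi(b)\le Mb$ for some $M>0$, and a single term gives $\kappa_J\ge\beta_J/M$. □

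The next three lemmas show that, when $\kappa(G)=0$, one can pass from a point to any nearby ray with almost no increase of the function.

**Lemma 2.1.** *Let $\kappa(G)=0$ and let $\Psi$ be finite-valued. There are $J_0\in\mathbb N$ and $c_0>0$ with the following property. For all $N>J\ge J_0$ there are numbers $\mu_j\ge0$, $\eta_j\ge0$ and $\nu_j\in\mathbb R$, $J\le j\le N$, such that $L_j:=\mu_j+\dots+\mu_N>0$,*
$$\sum_{j=J}^N(\eta_j+\mu_j\beta_j)\le\kappa_J,\qquad L_J+2\sum_{j=J}^N|\nu_j|\le c_0\kappa_J,\tag{2.5}$$
*and*
$$\nu_ja+2^{-j}b\le\eta_j+L_jv_jG(a,b)\qquad\text{for all }(a,b)\in\mathbb R^2.\tag{2.6}$$

*Proof.* All $\beta_j$ are finite by (2.4). Choose $J_0\ge1$ with $\beta_{J_0}>0$ and $\kappa_{J_0}<\infty$. Consider the problem of maximizing $\sum_{j=J}^N2^{-j}g_j$ over $g_j\ge0$, subject to (2.3) for $J\le j\le N$. Its value is at most $\kappa_J$, and small positive $g_j$ satisfy all constraints strictly. The Kuhn–Tucker theorem ([13], Thm. 28.2) gives multipliers $\mu_j\ge0$ for which the Lagrangian is bounded above by this value. After changing the order of summation, this says
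$$\sum_{j=J}^N\bigl(2^{-j}g_j-L_jv_j\Psi(g_j)\bigr)+\sum_{j=J}^N\mu_j\beta_j\le\kappa_J\qquad\text{for all }g_J,\dots,g_N\ge0.$$
Put $\eta_j:=\sup_{g\ge0}\,(2^{-j}g-L_jv_j\Psi(g))\ge0$. The first inequality in (2.5) follows. In particular $\eta_j<\infty$, which forces $L_j>0$, and $L_J\le\kappa_J/\beta_{J_0}$.

The function
$$a\mapsto\inf_{b\in\mathbb R}\{\eta_j+L_jv_jG(a,b)-2^{-j}b\}$$
is convex, is less than $+\infty$ near $0$, and equals $0$ at $0$. It is therefore proper and has a subgradient $\nu_j$ at $0$. This is (2.6).

Finally, fix $a_0>0$ with $\Phi(a_0)<\infty$. Taking $(a,b)=(\pm a_0,0)$ in (2.6) gives $a_0|\nu_j|\le\eta_j+L_Jv_j\Phi(a_0)$. Summing over $j$ and using $\sum_{j\ge1}v_j\le1$, we obtain the second inequality in (2.5). □

Points of $\mathbb R\times\mathbb R^d$ will be written as $(s,z)$. For a function $w$ of $(s,z)$ put $G[w]:=G(\partial_sw,\|\nabla_zw\|)$.

**Lemma 2.2.** *Under the assumptions of Lemma 2.1, let $J\ge J_0$ and let $w$ be of class $C^1$ near the cylinder*
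$$Z:=\{(s,z):|s|\le c_0\kappa_J,\ \|z\|\le2^{1-J}\}.$$
*Then, whenever $\|z_0\|\le2^{-J}$,*
$$\min_{|s|\le c_0\kappa_J}w(s,z_0)\le w(0,0)+2\kappa_J+c_1\int_ZG[w],\tag{2.7}$$
*where $c_1$ depends only on $m$.*

*Proof.* Fix $N>J$ and take the numbers from Lemma 2.1. Let $\Omega:=\{\zeta\in\mathbb R^d:1/2<\|\zeta\|<1\}$. We attach a polygonal path to each $(\tau,\zeta)\in(0,1)\times\Omega$. Averages below refer to the normalized Lebesgue measure on $(0,1)\times\Omega$.

*Step 1. The paths.* We use two kinds of segments.

- A *radial move of level $j$* leaves $z$ fixed. It adds $\mu_j\tau$ to $s$ if $\sigma_j=1$, and adds $\mu_j(\tau-1)$ if $\sigma_j=-1$.
- An *oblique move of level $j$ by a vector $z'$*, where $\|z'\|\le1$, adds $(\nu_j\|z'\|,\,2^{-j}z')$ to $(s,z)$.

The path starts at $(0,2^{-N}\zeta)$ and has three parts.

(a) For $j=N,N-1,\dots,J+1$ it makes the radial move of level $j$ and then the oblique move of level $j$ by $\zeta$. After this part $z=2^{-J}\zeta$.

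(b) It makes the radial move of level $J$ and the oblique move of level $J$ by $2^Jz_0$. Now $z=z_0+2^{-J}\zeta$.

(c) For $j=J+1,\dots,N$ it makes the oblique move of level $j$ by $-\zeta$. It ends with $z=z_0+2^{-N}\zeta$.

By (2.5) the whole path lies in $Z$.

*Step 2. Radial moves.* The radial move of level $j$ takes place at $z=2^{-j}\zeta$, in the direction $\sigma_j$, and has length at most $\mu_j$. By (2.2), the increment of $w$ along it is at most
$$\mu_j\beta_j+v_j\int_{|s|\le c_0\kappa_J}G[w](s,2^{-j}\zeta)\,ds.$$
The sets $2^{-j}\Omega$ are disjoint and have measure $v_j|\Omega|$. Hence the average total increment along radial moves is at most
$$\sum_{j=J}^N\mu_j\beta_j+|\Omega|^{-1}\int_ZG[w].$$

*Step 3. Oblique moves.* Parametrize an oblique move of level $j$ affinely as $X(\lambda)$, $0\le\lambda\le1$. By (2.6),
$$\frac{d}{d\lambda}w(X(\lambda))\le\|z'\|\bigl(\nu_j\partial_sw+2^{-j}\|\nabla_zw\|\bigr)\le\eta_j+L_jv_j\,G[w](X(\lambda)).$$
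Fix $\lambda$. The $z$-coordinate of $X(\lambda)$ depends only on $\zeta$ and is uniformly distributed on a translate of $\rho\Omega$ for some $\rho\ge2^{-j}$. The $s$-coordinate equals $L\tau$ plus a term independent of $\tau$, where $L=L_j$ in part (a) and $L=L_J\ge L_j$ in parts (b) and (c). Thus the distribution of $X(\lambda)$ has density at most $(L_jv_j|\Omega|)^{-1}$.

The average increment along the move is therefore at most $\eta_j+|\Omega|^{-1}\int_{Y}G[w]$, where $Y\subset Z$ is any measurable set containing this move for all $(\tau,\zeta)$. We take
$$Y=Z\cap\{2^{-j-1}<\|z\|<2^{1-j}\}\ \text{ in (a)},\qquad Y=Z\ \text{ in (b)},$$
$$Y=Z\cap\{2^{-j-1}<\|z-z_0\|<2^{1-j}\}\ \text{ in (c)}.$$
Each point belongs to at most $2+1+2$ of these sets. So the average total increment along oblique moves is at most $2\sum_j\eta_j+5|\Omega|^{-1}\int_ZG[w]$.

*Step 4.* Every path starts within $2^{-N}$ of $(0,0)$ and ends within $2^{-N}$ of the segment $\{(s,z_0):|s|\le c_0\kappa_J\}$. Steps 2 and 3, together with (2.5), give (2.7) with $c_1=6/|\Omega|$, up to the additional term $2^{1-N}\max_Z\|\nabla w\|$. Let $N\to\infty$. □

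**Lemma 2.3.** *Let $\kappa(G)=0$ and $\Pi:=(-\frac12,\frac12)\times B_{\mathbb R^d}$. For every $E>0$ and $\varepsilon\in(0,\frac14)$ there is $\delta\in(0,\frac14)$ such that each continuous $w\in W^{1,1}_{\rm loc}(\Pi)$ with $\int_\Pi G[w]\le E$ satisfies*
$$\min_{|s|\le\varepsilon}w(s,z_0)\le w(0,0)+\varepsilon\qquad\text{whenever }\|z_0\|\le\delta.$$

*Proof.* Mollifications of $w$ converge uniformly on $\frac12\Pi$. By Jensen's inequality they obey the same integral bound there. We may thus suppose that $w$ is smooth on $\frac12\Pi$, and we use only this smaller cylinder.

Suppose first that $\Psi$ is finite-valued. Choose $\theta\ge1$ with $c_1\theta^{-d}E\le\varepsilon/2$, and then $J\ge J_0$ with
$$2\theta\kappa_J\le\varepsilon/2,\qquad c_0\theta\kappa_J\le\varepsilon,\qquad\theta2^{1-J}<1/2.$$
The function $\tilde w(s,z):=\theta^{-1}w(\theta s,\theta z)$ satisfies $\int_ZG[\tilde w]\le\theta^{-m}E$. Apply (2.7) to $\tilde w$ and multiply by $\theta$. This gives the claim with $\delta=\theta2^{-J}$.

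Now suppose that $\Psi(b_0)=\infty$. The origin is an interior point of the convex set $\{G<\infty\}$, so $(0,2b_0)$ lies outside its closure. By separation there is $\nu\in\mathbb R$ with $\nu a+b\le2b_0$ on that set. Hence $\nu\partial_sw+\|\nabla_zw\|\le2b_0$ almost everywhere, and by continuity everywhere, in $\frac12\Pi$. Integration along a segment yields
$$w(\nu\|z_0\|,z_0)\le w(0,0)+2b_0\|z_0\|$$
for small $z_0$. Any $\delta\in(0,\frac14)$ with $\delta\max\{|\nu|,2b_0\}\le\varepsilon$ will do. □

The following proposition takes over the role of inequality (2.10) of [1]. Unlike that inequality, it is one-sided and allows the radius to change.

**Proposition 2.3.** *Let $\kappa(G)=0$ and let $f$ be $G$-stable at $x$ with respect to $\Xi\neq\emptyset$. Let $t_k\downarrow0$, and let $u_k,\bar u_k\in S_{\mathbb R^m}$ satisfy $\|u_k-\bar u_k\|\to0$. Then there are $s_k>0$ and $\varepsilon_k\to0$ such that $s_k/t_k\to1$ and, for all large $k$,*
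$$\langle\xi,r(s_k\bar u_k)\rangle\le\langle\xi,r(t_ku_k)\rangle+\varepsilon_kt_k^2\qquad\text{for all }\xi\in\Xi.$$

*Proof.* Fix $\varepsilon\in(0,\frac14)$, a small $t>0$ and $u\in S_{\mathbb R^m}$. Identify $u^\perp$ with $\mathbb R^d$ and put
$$P_{t,u}(s,z):=te^s\frac{u+z}{\|u+z\|},\qquad(s,z)\in\Pi.\tag{2.8}$$
This is a diffeomorphism onto a subset of $\{t/2<\|h\|<2t\}$. Its Jacobian lies between two positive multiples of $t^m$, with constants depending only on $m$. At $h=P_{t,u}(s,z)$ we have, almost everywhere,
$$\partial_s(r_\xi\circ P_{t,u})=\|h\|\,\partial_Rr_\xi(h),\qquad\|\nabla_z(r_\xi\circ P_{t,u})\|\le\|h\|\,\|\nabla_Tr_\xi(h)\|.$$

Since $r$ is bounded near $0$, there is a finite set $\Xi_0\subset\Xi$ such that
$$\sup_{\xi\in\Xi}\langle\xi,r(h)-r(tu)\rangle\le\max_{\xi\in\Xi_0}\langle\xi,r(h)-r(tu)\rangle+\varepsilon t^2\qquad\text{for }\|h\|\le2t.$$
Define
$$w:=\frac1{3Kt^2}\max_{\xi\in\Xi_0}\bigl(r_\xi\circ P_{t,u}-r_\xi(tu)\bigr).$$
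Then $w$ is continuous, $w\in W^{1,1}_{\rm loc}(\Pi)$ and $w(0,0)=0$. At almost every point, the gradient of a finite maximum is the gradient of one of its members. Since $\|h\|^2/(3t^2)=e^{2s}/3<1$, inequality (2.1) and the monotonicity properties of $G$ give $G[w]\le\gamma\circ P_{t,u}$ almost everywhere. Consequently $\int_\Pi G[w]\le E$, with $E$ independent of $u$, of $\Xi_0$ and of small $t$.

Let $\delta$ be given by Lemma 2.3. Every unit vector $\bar u$ close enough to $u$, uniformly in $u$, has the form $(u+z_0)/\|u+z_0\|$ with $z_0\in u^\perp$ and $\|z_0\|\le\delta$. For such $\bar u$ we obtain $s$ with $|s|\le\varepsilon$ and
$$\langle\xi,r(te^s\bar u)-r(tu)\rangle\le(3K+1)\varepsilon t^2\qquad\text{for all }\xi\in\Xi.$$
For each $\varepsilon$ this applies to $(t_k,u_k,\bar u_k)$ once $k$ is large. It remains to let $\varepsilon$ tend to zero sufficiently slowly with $k$. □

## 3. Optimality conditions

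We begin with necessary conditions. The convexity assumption in the next theorem holds automatically when $f$ is Fréchet differentiable at $x$.

**Theorem 3.1.** *Let $G\in\mathcal G$ and $\kappa(G)=0$. Let $f$ be continuous near $x$, satisfy (1.1), and be $G$-stable at $x$. Suppose that $\langle\xi,f'(x;\cdot)\rangle$ is convex for every $\xi\in\Gamma$.*

(i) *If $\operatorname{int}C\ne\emptyset$ and $x$ is a w-minimizer, then $\Lambda(x)\ne\emptyset$, and $\max_{\xi\in\Lambda(x)}\langle\xi,y\rangle\ge0$ for every critical $u$ and every $y\in f''_D(x;u)$.*

(ii) *If $x$ is an isolated minimizer of second order, then (1.2) holds.*

*Proof.* *Step 1.* Let $u$ be critical, let $Q_{t_k}(u)\to y$ with $t_k\downarrow0$, and fix $h\in\mathbb R^m$. Put
$$\lambda_k:=\|u+t_kh/2\|,\qquad\bar u_k:=(u+t_kh/2)/\lambda_k.$$
Take $s_k$ from Proposition 2.3 with $u_k=u$ and $\Xi=\Gamma$, and put $x_k:=x+s_k\bar u_k$. For $\xi\in\Gamma$ the function $\langle\xi,f'(x;\cdot)\rangle$ is sublinear and nonpositive at $u$. Therefore
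$$\langle\xi,f(x_k)-f(x)\rangle\le\frac{s_kt_k}{2\lambda_k}\langle\xi,f'(x;h)\rangle+\frac{t_k^2}2\langle\xi,Q_{t_k}(u)\rangle+\varepsilon_kt_k^2.$$
Since $s_k/t_k\to1$ and $\lambda_k\to1$, we get
$$\limsup_{k\to\infty}\frac{2\,\pi(f(x_k)-f(x))}{\|x_k-x\|^2}\le\pi\bigl(y+f'(x;h)\bigr).\tag{3.1}$$

*Step 2.* Let $M:=\{f'(x;h):h\in\mathbb R^m\}+C$. Sublinearity and the bipolar theorem give $f'(x;h)+f'(x;h')\in f'(x;h+h')+C$. Hence $M$ is a convex cone. A unit vector is nonnegative on $M$ if and only if it belongs to $\Lambda(x)$.

In case (i) we have $\pi(f(\cdot)-f(x))\ge0$ near $x$. So $\pi\ge0$ on $M$ by (1.1), and $\pi\ge0$ on $y+M$ by (3.1). Both convex sets are thus disjoint from $-\operatorname{int}C$. Separating $M$ from $-\operatorname{int}C$ gives an element of $\Lambda(x)$. Separating $y+M$ from $-\operatorname{int}C$ gives a unit vector $\xi$ which is nonnegative on $y+M$. As $M$ is a cone, $\xi\in\Lambda(x)$ and $\langle\xi,y\rangle\ge0$.

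In case (ii), (3.1) gives $\|y+y'\|\ge\pi(y+y')\ge2\alpha$ for all $y'\in M$. Hence $-y\notin\overline M$. Separation provides a unit vector $\xi$ which is nonnegative on $M$ and satisfies $\langle\xi,y\rangle>0$. □

For sufficiency no convexity is required, and stability is needed only with respect to the multipliers.

**Theorem 3.2.** *Let $G\in\mathcal G$ and $\kappa(G)=0$. Let $f$ be continuous near $x$, satisfy (1.1), and be $G$-stable at $x$ with respect to $\Lambda(x)$. Suppose that*
$$\liminf_{t\downarrow0}\ \max_{\xi\in\Lambda(x)}\langle\xi,Q_t(u)\rangle>0\qquad\text{for every critical }u.\tag{3.2}$$
*Then $x$ is an isolated minimizer of second order. If $Q_t(u)$ is bounded as $t\downarrow0$ for each critical $u$, then (3.2) is equivalent to (1.2).*

*Proof.* Suppose that $x$ is not an isolated minimizer of second order. Then there are $t_k\downarrow0$ and unit vectors $u_k\to u$ such that
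$$\pi(f(x+t_ku_k)-f(x))\le t_k^2/k.$$
Dividing by $t_k$ and using (1.1), we find $\pi(f'(x;u))\le0$. Thus $u$ is critical, and $\Lambda(x)\ne\emptyset$ by (3.2).

For $\xi\in\Lambda(x)$ we have $\langle\xi,f'(x;u_k)\rangle\ge0$, and so $\langle\xi,r(t_ku_k)\rangle\le t_k^2/k$. Proposition 2.3 with $\bar u_k=u$ and $\Xi=\Lambda(x)$ now gives
$$\max_{\xi\in\Lambda(x)}\langle\xi,Q_{s_k}(u)\rangle\le2(1/k+\varepsilon_k)\,t_k^2/s_k^2\to0,$$
which contradicts (3.2). The last assertion follows by passing to convergent subsequences of $Q_t(u)$. □

Since $C$ need not be pointed or have interior points, constraints are included, equalities among them. Conditions of the following type were obtained for ℓ-stable data in [2, 8].

**Corollary 3.1.** *Let $D\subset\mathbb R^l$ be a closed convex cone, let $g:\mathbb R^m\to\mathbb R^l$ satisfy $g(x)\in-D$, and put $D_x:=\overline{D+\mathbb R_+g(x)}$. Suppose that $(f,g)$ satisfies the assumptions of Theorem 3.2, including (3.2), for the cone $C\times D_x$. Then there is $\alpha>0$ such that $\pi(f(x')-f(x))\ge\alpha\|x'-x\|^2$ for all $x'$ near $x$ with $g(x')\in-D$.*

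*Proof.* By Theorem 3.2, the distance from $(f,g)(x')-(f,g)(x)$ to $-(C\times D_x)$ is at least $\alpha\|x'-x\|^2$ near $x$. If $g(x')\in-D$, then $g(x')-g(x)\in-D_x$, and this distance equals $\operatorname{dist}(f(x')-f(x),-C)$. □

The polar of $D_x$ is $\{\xi'\in D':\langle\xi',g(x)\rangle=0\}$. For differentiable data the multipliers in Corollary 3.1 are therefore the usual Fritz John multipliers.

We now show that the assumption $\kappa(G)=0$ cannot be relaxed, even for functions that are arbitrarily close to the class $C^{1,1}$.

**Theorem 3.3.** *Let $G\in\mathcal G$, $\kappa(G)>0$ and $\operatorname{int}C\ne\emptyset$. Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(s)/s\to\infty$ as $s\downarrow0$. Then there is a $C^1$ function $f:\mathbb R^m\to\mathbb R^n$ such that*

(i) *$f(h)=O(\|h\|^2)$ and $\|f'(h)-f'(h')\|\le\|h-h'\|+\omega(\|h-h'\|)$ for all $h,h'$;*

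(ii) *$f$ is $G$-stable at $0$;*

(iii) *$\Lambda(0)=\Gamma$, and (1.2) and (3.2) hold at $0$;*

(iv) *$0$ is not a w-minimizer.*

*Proof.* *Step 1. Thin bumps of fixed height.* Fix $J_1\ge2$ with $\beta_{J_1}>0$. Put $b_*:=\min\{\beta_{J_1},1\}$ and choose $0<\eta<\min\{\kappa(G)/2,\,b_*/8\}$.

Let $J\ge J_1$. Admissibility is preserved under multiplication by a number from $[0,1]$. Hence there is a $J$-admissible sequence $(g_j)$, vanishing for $j>N$, with $\sum2^{-j-1}g_j=\eta$. For $J\le j\le N$ put
$$b_j:=\max\Bigl\{b_*,\sum_{i=J}^jv_i\Psi(g_i)\Bigr\},\qquad l_j:=\frac{2^{-j-1}g_j}{b_j},\qquad L_j:=\sum_{i=j}^Nl_i,$$
and let $L_{N+1}:=0$. Then $b_j\le\beta_j$, so $v_j\Phi(b_j)\le b_j$. Also $\sum l_jb_j=\eta$ and $L_J<1/8$.

Consider the nested cylinders $Z_j:=\{|s|\le L_j,\ \|z\|\le2^{-j}\}$ and the Lipschitz functions
$$w_j(s,z):=\min\bigl\{g_j(2^{-j}-\|z\|)_+,\ b_j(L_j-|s|)_+,\ l_jb_j\bigr\},\qquad w:=\sum_{j=J}^Nw_j.$$
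The function $w_j$ vanishes off $Z_j$ and equals $l_jb_j$ on $Z_{j+1}$. Thus $0\le w\le w(0,0)=\eta$. Almost everywhere on $Z_j\setminus Z_{j+1}$ we have $\|\nabla_zw\|\le g_j$ and $|\partial_sw|\le b_j$, and there $\partial_sw=0$ if $|s|<L_{j+1}$. Therefore
$$\int\bigl(\Phi(|\partial_sw|)+\Psi(\|\nabla_zw\|)\bigr)\le2|B_{\mathbb R^d}|\sum_{j=J}^N\bigl(l_jv_j\Phi(b_j)+L_jv_j\Psi(g_j)\bigr)\le4|B_{\mathbb R^d}|\,\eta.\tag{3.3}$$
In the last step we used
$$\sum_jL_jv_j\Psi(g_j)=\sum_il_i\sum_{j\le i}v_j\Psi(g_j)\le\sum_il_ib_i.$$
Mollification and Jensen's inequality give a $C^\infty$ function $W_J$ which satisfies the bound (3.3), has compact support in $(-\frac14,\frac14)\times2^{1-J}B_{\mathbb R^d}$, and satisfies $0\le W_J\le\eta$ and $W_J(0,0)>\eta/2$.

*Step 2. The function.* Choose pairwise disjoint open caps on $S_{\mathbb R^m}$ with centres $u_k$, $k\ge1$. Using (2.8), put $V_k:=W_{J(k)}\circ P_{1,u_k}^{-1}$ and extend it by zero. Here $J(k)$ is so large that the support of $V_k$ lies in the cone over the $k$-th cap. This support also lies in $\{1/2<\|h\|<2\}$.

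Let $M_k$ be a Lipschitz constant of $\nabla V_k$. Choose $t_k>0$ such that $t_{k+1}\le t_k/2$ and $M_ks\le2^{-k}\omega(s)$ for $0<s\le4t_k$. Fix a unit vector $\bar c\in\operatorname{int}C$ and define
$$\psi(h):=\frac\eta2\|h\|^2-\sum_{k\ge1}t_k^2V_k(h/t_k),\qquad f(h):=\psi(h)\,\bar c.$$
The terms of the series have disjoint supports, so $f(h)=O(\|h\|^2)$. The gradients of the $k$-th term at two points $h,h'$ differ by at most
$$M_k\min\{\|h-h'\|,4t_k\}\le2^{-k}\omega\bigl(\min\{\|h-h'\|,4t_k\}\bigr).$$
Taking $h'=0$ shows that the series of gradients converges uniformly. Hence $f$ is $C^1$, $f'(0)=0$, and (i) holds.

Each ray from the origin meets the support of at most one term. So for every unit vector $u$ we have $Q_t(u)=\eta\bar c$ for all small $t$. Since $\langle\xi,\bar c\rangle>0$ on $\Gamma=\Lambda(0)$, this proves (iii). On the other hand $\psi(t_ku_k)<0$, so $f(t_ku_k)\in-\operatorname{int}C$. This proves (iv).

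*Step 3. Stability.* By convexity,
$$G(a_1+a_2,b)\le\Phi(3|a_1|)+\Phi(3|a_2|)+\Psi(3|b|).$$
At corresponding points, $|\partial_RV_k|\le c\,|\partial_sW_{J(k)}|$ and $\|\nabla_TV_k\|\le c\,\|\nabla_zW_{J(k)}\|$, with $c$ independent of $k$. Also $r_\xi=\langle\xi,\bar c\rangle\psi$. So if $K$ is large enough, then $\Phi(3\eta/K)<\infty$ and (2.1) holds with
$$\gamma:=\Phi(3\eta/K)+\sum_k\gamma_k,\qquad\gamma_k:=\bigl(\Phi(|\partial_sW_{J(k)}|)+\Psi(\|\nabla_zW_{J(k)}\|)\bigr)\circ P_{t_k,u_k}^{-1},$$
where $\gamma_k$ is extended by zero. The function $\gamma_k$ vanishes for $\|h\|\le t_k/2$. By (3.3), $\int\gamma_k\le c't_k^m$ with $c'$ independent of $k$. Since $\sum_{t_k<2t}t_k^m\le2(2t)^m$, we obtain (ii). □

We can now state the main result. By Proposition 2.1 it contains the characterization in Theorem 1.1.

**Theorem 3.4.** *Let $m\ge2$, let $C\ne\mathbb R^n$ be a closed convex cone with $\operatorname{int}C\ne\emptyset$, and let $G\in\mathcal G$. Denote by $\mathcal F$ the class of functions $f:\mathbb R^m\to\mathbb R^n$ which are continuous near $x$, Fréchet differentiable at $x$ and $G$-stable at $x$, and for which $Q_t(u)$ is bounded as $t\downarrow0$ for each critical $u$. The following statements are equivalent.*

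(a) *$\kappa(G)=0$.*

(b) *For every $f\in\mathcal F$, the point $x$ is an isolated minimizer of second order if and only if $\Lambda(x)\ne\emptyset$ and (1.2) holds.*

(c) *For every $f\in\mathcal F$ of class $C^1$, the conditions $\Lambda(x)\ne\emptyset$ and (1.2) imply that $x$ is a w-minimizer.*

*Proof.* Every isolated minimizer of second order is a w-minimizer. Hence (a) implies (b) by Theorems 3.1 and 3.2, and (b) implies (c). If (a) fails, a translate of the function from Theorem 3.3 violates (c). □

The following example is covered neither by Theorem 1.1 nor by an argument based on equicontinuity of the rescaled remainders.

**Example 3.1.** Let $m=n=2$, $C=\mathbb R^2_+$ and $t_k=4^{-k}$, $k\ge1$. Define $\chi:[0,\infty)\to[0,\infty)$ as follows. It grows affinely from $t_k^2$ to $2t_k^2$ on $[t_k,t_k+t_k^3]$, it equals $2t_k^2$ on $[t_k+t_k^3,\sqrt2\,t_k]$, and $\chi(t)=t^2$ elsewhere. Then $\chi$ is continuous and nondecreasing, and $t^2\le\chi(t)\le2t^2$. Put
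$$f(h):=\bigl(h_1+\chi(\|h\|),\ -h_1-|h_1|^{1/2}|h_2|^{3/2}\bigr).$$
We have $f'(0)h=(h_1,-h_1)$ and $\Lambda(0)=\{\bar\xi\}$ with $\bar\xi=(1,1)/\sqrt2$. The critical directions are $(0,\pm1)$. For $\xi\in\Gamma$, almost everywhere,
$$\partial_Rr_\xi(h)\ge-2\|h\|,\qquad\|\nabla_Tr_\xi(h)\|\le2\|h\|\,(\|h\|/|h_1|)^{1/2}.$$
Let $G(a,b)=|b|^{3/2}$ for $a\ge-1$ and $G(a,b)=+\infty$ otherwise. Then $f$ is $G$-stable at $0$, with $K=2$ and $\gamma(h)=(\|h\|/|h_1|)^{3/4}$. Proposition 2.2(ii) with $q=\infty$ and $p=3/2$ gives $\kappa(G)=0$. For critical $u$,
$$\langle\bar\xi,Q_t(u)\rangle=\sqrt2\,\chi(t)/t^2\ge\sqrt2.$$
By Theorem 3.2, the origin is an isolated minimizer of second order.

The derivative of $f$ blows up along the critical rays and is not square integrable near $0$. In particular, $f$ is not ℓ-stable at $0$. Moreover, the first component of $h\mapsto t_k^{-2}r(t_kh)$ increases by $1$ between the radii $1$ and $1+t_k^2$, so these functions are not equicontinuous.

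We close with the case $m=1$. There Proposition 2.3 holds trivially with $s_k=t_k$, because $u_k=\bar u_k$ for large $k$. Theorems 3.1 and 3.2 then hold without any stability assumption. Since $f'(x;\cdot)$ may be nonlinear, they cover the function equal to $-x$ for $x<0$ and to $x^2$ for $x\ge0$, which is mentioned at the end of [1] as lying outside the scope of ℓ-stability. Its only critical direction at $0$ is $u=1$, and $Q_t(1)=2$.
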